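# MONOTONE SUBSTITUTES FOR THE DUALITY MAPPING IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every real Banach space $E$ carries a maximal monotone operator $R$, in general multivalued, which is defined everywhere, is locally uniformly monotone, and maps $E$ onto $E^*$. For a maximal monotone operator $A$, the inclusions $f\in Ax+\lambda Rx$ are solvable for all $f\in E^*$ and $\lambda>0$ exactly when $A$ is of type (NI). The solution is then unique and depends continuously on $f$. Every Banach space also carries a single-valued, norm continuous, locally uniformly monotone operator. A monotone homeomorphism of $E$ onto $E^*$ exists if and only if $E$ is an Asplund space.

---

Kachurovskii [1] sought a solvability theory for monotone operators that does not rely on reflexivity, and he asked whether every Banach space carries a strongly monotone operator. He showed that a sufficiently regular *potential* operator of this kind forces an equivalent uniformly convex norm. Weaker demands on a potential operator also restrict the space. The subdifferential of a continuous convex function can be onto only in a reflexive space [2–4]. It can be strictly monotone only if the space has an equivalent strictly convex norm, which excludes $\ell_\infty(I)$ for uncountable $I$, and $\ell_\infty/c_0$ [5, 6].

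We prove three theorems which show that these last two restrictions are due to potentiality alone.

The first theorem constructs, in every Banach space, a strictly monotone (in general multivalued) operator onto the dual. With this operator in place of the duality mapping, the surjectivity theorem of Minty and Rockafellar holds without reflexivity for precisely the maximal monotone operators of type (NI).

The second theorem answers Kachurovskii's question affirmatively, with a norm continuous operator, provided the modulus of monotonicity may depend on the base point. This proviso cannot be dropped.

The third theorem identifies the spaces that admit a monotone homeomorphism onto their duals: they are the Asplund spaces.

**1.** Let $E\ne\{0\}$ be a real Banach space. Operators from $E$ to $E^*$ may be multivalued and are identified with their graphs. A *continuous* operator is single-valued and continuous in the norm topologies. A *gauge* is a continuous, strictly increasing, unbounded function $\gamma$ on $[0,\infty)$ with $\gamma(0)=0$.

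We call an operator $R$ *locally uniformly monotone* if for each $(x,u)\in R$ there is a gauge $\gamma$ such that

$$\langle y-x,\,v-u\rangle\ge\gamma(\|y-x\|)\,\|y-x\|\qquad\text{for all }(y,v)\in R.\tag{1}$$

Strong monotonicity in the sense of [1] is the same condition with one gauge for all points. For a prescribed $\varepsilon\in(0,1)$, our operators will also satisfy

$$\langle x,u\rangle\ge(1-\varepsilon)\max\{\|x\|^2,\|u\|^2\}\qquad\text{for all }(x,u)\in R.\tag{2}$$

For $\varepsilon=0$ this inequality describes the graph of the duality mapping $J$.

An everywhere defined monotone operator satisfying (2) is locally uniformly monotone as soon as, for points of its graph,

$$\langle x_n-x,\,u_n-u\rangle\to0\quad\text{implies}\quad\|x_n-x\|\to0.\tag{3}$$

Indeed, let $\omega(t)$ be the infimum of $\langle y-x,v-u\rangle/\|y-x\|$ over $(y,v)\in R$ with $\|y-x\|\ge t$. By (2) this quotient tends to infinity with $\|y\|$. Hence the nondecreasing function $\omega$ is unbounded, and by (3) it is positive for $t>0$. One can then take $\gamma(t)=(1+t)^{-1}\int_0^t\omega$.

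An operator $A$ is *of type* (NI) [7] if

$$\inf_{(a,a^*)\in A}\langle\xi-a,\,f-a^*\rangle\le0\qquad\text{for all }\xi\in E^{**},\ f\in E^*.\tag{4}$$

For maximal monotone operators this is equivalent to Gossez's type (D) [8]. It holds for every maximal monotone operator in a reflexive space. In any Banach space, the subdifferential of a proper lower semicontinuous convex function is maximal monotone and of type (NI) [7, 9, 10].

In a reflexive space $A+\lambda J$ is onto for every maximal monotone $A$ and every $\lambda>0$ [11, 12]. In a nonreflexive space this fails already for $A=0$ [2]. The known substitutes, for operators of type (NI), are approximate [10, 13, 14]. They either leave a small residual or replace $J$ by an enlargement, which is no longer monotone. The following theorem is exact.

**Theorem 1.** *For every Banach space $E$ and every $\varepsilon\in(0,1)$ there is a continuous monotone map $G$ of $E^*$ onto $E$ whose inverse $R=G^{-1}$ has the following properties.*

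*a) $R$ is maximal monotone and locally uniformly monotone, has domain $E$ and range $E^*$, and satisfies (2).*

*b) Let $A$ be maximal monotone. If $A$ is of type (NI), then for all $\lambda>0$, $z\in E$ and $f\in E^*$ the inclusion*

$$f\in Ax+\lambda R(x-z)\tag{5}$$

*has exactly one solution $x$, and $x$ depends continuously on $(z,f)$. Conversely, if (5) with $z=0$ is solvable for all $f$ and all $\lambda>0$, then $A$ is of type (NI).*

*c) If $E$ is separable, $G$ can be chosen so that, in addition, $R$ is single-valued and continuous from the norm topology to the weak\* topology.*

The simplest case of the construction is the following. Well-order the unit sphere of $E$ as $(e_j)$, and give each $e_j$ as its weight the amount by which it breaks the previous record:

$$Gu=\sum_j\big(\langle e_j,u\rangle-m_j(u)\big)^+e_j,\qquad m_j(u)=\max\Big\{0,\ \sup_{i<j}\langle e_i,u\rangle\Big\}.$$

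Because the order is a well-order, the weights add up to $\|u\|$, whether or not $u$ attains its norm. Monotonicity comes from the positivity of the triangular summation matrix on $\ell_1$. The skew part of that matrix is, up to a factor, Gossez's operator [15], a standard source of counterexamples.

All three theorems use a more general form of this construction. Let $(X,V)$ be either $(E,E^*)$ or $(E^*,E)$. Let $\Gamma$ be the class of real functions on $X$ that are pointwise suprema of affine functions $\langle\cdot,v\rangle+c$ with $v\in V$, $\|v\|\le1$. This class is convex and contains the norm.

A *scale* is a family $w=(w_t)_{t\in T}$ of nonnegative continuous functions on $X$, indexed by a linearly ordered set, such that for some $C\ge0$

$$\sum_{t}w_t=\|\cdot\|,\qquad f_t:=C\|\cdot\|+\sum_{s\le t}w_s\in(C+1)\Gamma\quad\text{for all }t\in T.\tag{6}$$

Any larger $C$ then serves as well. We regard $w(x)$ as an element of $\ell_1(T)$. The norm alone forms a scale.

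**Lemma 1.** *Given $\varepsilon\in(0,1)$ and a nonempty countable family of scales, there is a continuous map $P:X\to V$ such that*

$$\|Px\|\le\|x\|,\qquad\langle x-y,\,Px-Py\rangle\ge(1-\varepsilon)(\|x\|-\|y\|)^2.\tag{7}$$

*Moreover, if $\langle x_n-x,Px_n-Px\rangle\to0$, then $Px_n\to Px$, and $w(x_n)\to w(x)$ in $\ell_1$ for every scale $w$ of the family.*

**Proof.** Consider first a single scale. Take $C$ so large that $(C+\frac12)/(C+1)\ge1-\varepsilon$. For each $t$ write $f_t=\sup_j a_{tj}$, where $j$ runs over a well-ordered set and $a_{tj}$ is affine with linear part $v_{tj}\in V$, $\|v_{tj}\|\le C+1$. Put

$$m_{tj}=\max\Big\{f_t-w_t,\ \sup_{i<j}a_{ti}\Big\},\qquad p_{tj}=(a_{tj}-m_{tj})^+,$$

where the empty supremum is $-\infty$. These functions are continuous, since the $a_{ti}$ have a common Lipschitz constant.

Transfinite induction gives $m_{tj}=f_t-w_t+\sum_{i<j}p_{ti}$. At a successor step one uses $\max\{m,a\}=m+(a-m)^+$, and at a limit step both sides are the suprema of their earlier values. Carrying the induction through all $j$ gives $\sum_jp_{tj}=w_t$.

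Order the pairs $k=(t,j)$ lexicographically. Then $\sum_kp_k=\|\cdot\|$ and

$$M_k:=C\|\cdot\|+\sum_{l\le k}p_l=\max\{m_k,a_k\}.$$

Thus $a_k\le M_k$ everywhere, with equality wherever $p_k>0$. Consequently

$$p_k(x)\langle x-y,v_k\rangle\ge p_k(x)\big(M_k(x)-M_k(y)\big).\tag{8}$$

Define

$$Px=\frac1{C+1}\sum_kp_k(x)v_k.$$

The series converges absolutely in $V$, and $\|Px\|\le\|x\|$. Put $\Delta_k=p_k(x)-p_k(y)$ and $\Delta=\sum_k\Delta_k=\|x\|-\|y\|$. Sum (8) over $k$ and add the same inequality with $x$ and $y$ interchanged. All sums converge absolutely, and we obtain

$$(C+1)\langle x-y,Px-Py\rangle\ge\sum_k\Delta_k\Big(C\Delta+\sum_{l\le k}\Delta_l\Big)=\Big(C+\frac12\Big)\Delta^2+\frac12\sum_k\Delta_k^2.\tag{9}$$

This proves (7).

Suppose now that $\|x_n\|\to\|x\|$ and $p_k(x_n)\to p_k(x)$ for each $k$. By dominated convergence,

$$\sum_k|p_k(x_n)-p_k(x)|=\|x_n\|-\|x\|+2\sum_k\big(p_k(x)-p_k(x_n)\big)^+\to0.$$

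Hence $Px_n\to Px$ and $w(x_n)\to w(x)$ in $\ell_1$. The supposition holds when $x_n\to x$, so $P$ is continuous. By (9) it also holds when $\langle x_n-x,Px_n-Px\rangle\to0$.

For a countable family, list the scales in a sequence, with repetitions if necessary, and take $P=\sum_{i\ge1}2^{-i}P_i$. This series converges uniformly on bounded sets, and (7) is preserved. If $\langle x_n-x,Px_n-Px\rangle\to0$, then $(x_n)$ is bounded and each of the nonnegative quantities $\langle x_n-x,P_ix_n-P_ix\rangle$ tends to zero. The remaining assertions follow. The lemma is proved.

The next lemma combines the finite argument of Debrunner and Flor [16] with Minty's passage to the limit. What replaces reflexivity is that $H$ takes its values in $E$, and not merely in $E^{**}$.

**Lemma 2.** *Let $H:E^*\to E$ be continuous and monotone, and let $A$ be maximal monotone of type (NI). Suppose that for some $(a_0,a_0^*)\in A$ the set*

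$$\{u\in E^*:\ \langle Hu-a_0,\,u+a_0^*\rangle\le0\}$$

*and its image under $H$ are bounded. Then $-u\in A(Hu)$ for some $u\in E^*$.*

**Proof.** Let $\nu=\{(a_i,a_i^*)\}_{i=0}^n$ be a finite subset of $A$ containing $(a_0,a_0^*)$. For $p$ in the simplex of probability vectors put

$$u(p)=-\sum_ip_ia_i^*,\qquad\psi_i(p)=\langle Hu(p)-a_i,\,-u(p)-a_i^*\rangle.$$

The functions $\psi_i$ are continuous, and

$$\sum_ip_i\psi_i(p)=\frac12\sum_{i,j}p_ip_j\langle a_i-a_j,\,a_i^*-a_j^*\rangle\ge0.$$

So for each $p$ there is an $i$ with $p_i>0$ and $\psi_i(p)\ge0$. By the Knaster–Kuratowski–Mazurkiewicz lemma there is $u_\nu\in E^*$ such that

$$\langle Hu_\nu-a,\,-u_\nu-a^*\rangle\ge0\qquad\text{for all }(a,a^*)\in\nu.\tag{10}$$

Direct the sets $\nu$ by inclusion. The nets $u_\nu$ and $Hu_\nu$ are bounded by hypothesis. Along a subnet, $u_\nu\to u$ weak\* in $E^*$, $Hu_\nu\to\xi$ weak\* in $E^{**}$, and $\langle Hu_\nu,u_\nu\rangle\to\langle\xi,u\rangle+\eta$ for some real $\eta$.

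Pass to the limit in (10) and in $\langle Hu_\nu-Hv,u_\nu-v\rangle\ge0$. Since $a$ and $Hv$ belong to $E$, we get

$$\langle\xi-a,\,-u-a^*\rangle\ge\eta\quad\big((a,a^*)\in A\big),\qquad\langle\xi-Hv,\,u-v\rangle\ge-\eta\quad(v\in E^*).$$

The first inequality and (4) give $\eta\le0$. The second, with $v=u$, gives $\eta\ge0$. Thus $\eta=0$.

Now put $v=u-tq$ in the second inequality, divide by $t>0$, and let $t\to0$. Then $\langle\xi-Hu,q\rangle\ge0$ for every $q\in E^*$, so $\xi=Hu\in E$. The first inequality and the maximality of $A$ give $-u\in A(Hu)$. The lemma is proved.

**Proof of Theorem 1.** Let $G$ be *any* map furnished by Lemma 1 for $(X,V)=(E^*,E)$, and let $R=G^{-1}$. We show that a) and b) hold. By (7), $R$ is monotone, $G0=0$, and (2) holds.

Let $A$ be maximal monotone of type (NI). The operator $A_1y=\lambda^{-1}(A(y+z)-f)$ has the same two properties. Since $\langle Gu,u\rangle\ge(1-\varepsilon)\|u\|^2$ and $\|Gu\|\le\|u\|$, Lemma 2 applies to $G$ and $A_1$. It gives $u$ with $f-\lambda u\in A(z+Gu)$. Hence $x=z+Gu$ solves (5).

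Let $(z_n,f_n)\to(z,f)$, and let $x_n=z_n+Gu_n$, with $f_n-\lambda u_n\in Ax_n$, be any corresponding solutions. The monotonicity of $A$ gives

$$\lambda\langle Gu_n-Gu,\,u_n-u\rangle\le\|x_n-x\|\,\|f_n-f\|+\lambda\|z_n-z\|\,\|u_n-u\|=o(1+\|u_n\|).$$

By (7) the sequence $(u_n)$ is bounded, so the left side tends to zero. Lemma 1 gives $Gu_n\to Gu$, and therefore $x_n\to x$. Applied to constant sequences, this also proves uniqueness.

Conversely, suppose that (5) is always solvable for $z=0$. Fix $\xi\in E^{**}$ and $f\in E^*$. For each $\lambda>0$ there are $(a,a^*)\in A$ and $u\in E^*$ with $a=Gu$ and $f-a^*=\lambda u$. Then

$$\langle\xi-a,\,f-a^*\rangle\le\lambda\big(\|\xi\|\,\|u\|-(1-\varepsilon)\|u\|^2\big)\le\frac{\lambda\|\xi\|^2}{4(1-\varepsilon)}.$$

Letting $\lambda\to0$ gives (4). This proves b).

For any $x_0\in E$ the operator $\{x_0\}\times E^*$ is maximal monotone of type (NI). Applying b) to it with $z=0$ shows that $Rx_0\ne\varnothing$, so $G$ is onto. Lemma 1 gives (3) for $R$, and hence (1). Finally, if $\langle x-Gv,u-v\rangle\ge0$ for all $v$, then the substitution $v=u-tq$ gives $x=Gu$, as in Lemma 2. So $R$ is maximal, and a) is proved.

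For c), use the two-element scales

$$\big(\langle e,u\rangle^+,\ \|u\|-\langle e,u\rangle^+\big),$$

where $e$ runs over a countable dense subset of the unit sphere of $E$. Suppose $Gu_n\to Gu$. Then $(u_n)$ is bounded by (2), so $\langle Gu_n-Gu,u_n-u\rangle\to0$. By Lemma 1, $\langle e,u_n\rangle^+\to\langle e,u\rangle^+$ for the chosen vectors $e$, and by boundedness for all unit vectors. Thus $u_n\to u$ weak\*. Constant sequences show that $G$ is injective. The theorem is proved.

The converse in b) used only (2). So no operator satisfying (2) can serve a larger class of maximal monotone operators $A$.

The proof also shows that $R$ remains maximal monotone as a subset of $E^{**}\times E^*$. Such operators are called ultramaximal, and Yao [17] gave conditions under which a continuous linear one forces reflexivity. By Theorem 1, everywhere defined nonlinear ones exist in all Banach spaces.

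**2.** We turn to the existence question of [1]. The operator of Theorem 1 must be multivalued when $E^*$ has greater cardinality than $E$. If surjectivity is given up, one can have a single-valued continuous operator in every space.

A continuous potential operator satisfying (2) would provide a Fréchet smooth bump function, and this is impossible even in $\ell_1$ and $C[0,1]$ [18].

**Theorem 2.** *For every Banach space $E$ and every $\varepsilon\in(0,1)$ there is a continuous, locally uniformly monotone operator $F:E\to E^*$ which is defined on all of $E$ and satisfies (2).*

In particular, $F$ is strictly monotone, coercive, bounded on bounded sets, and a homeomorphism onto its range. It also satisfies Browder's condition $(S)_+$: if $x_n\to x$ weakly and $\limsup\langle x_n-x,Fx_n\rangle\le0$, then $x_n\to x$ in norm.

Distances to subspaces are a familiar tool in locally uniformly convex renorming; see [18, 19]. Lemma 1 allows us to control a whole transfinite chain of such distances at once, with no assumption on the space.

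**Proof.** We use Lemma 1 with $(X,V)=(E,E^*)$. Here $\Gamma$ consists of all convex 1-Lipschitz functions. In view of (3), it is enough to construct countably many scales such that $x_n\to x$ whenever $w(x_n)\to w(x)$ in $\ell_1$ for each of them.

Enumerate $E$ as $(e_\alpha)_{\alpha<\kappa}$, where $\kappa$ is an ordinal. For $\alpha\le\kappa$ let $E_\alpha$ be the linear span of $\{e_\beta:\beta<\alpha\}$, so that $E_0=\{0\}$ and $E_\kappa=E$. Put $h(x)=1+\|x\|$. For $z\in E$ define

$$d^z_\alpha(x)=\frac{\operatorname{dist}(x-z,E_\alpha)}{1+\|z\|},\qquad b^z_\alpha=d^z_\alpha-d^z_{\alpha+1}.$$

The functions $d^z_\alpha$ are convex, 1-Lipschitz and nonincreasing in $\alpha$, with $d^z_0\le h$ and $d^z_\kappa=0$. At a limit ordinal, $d^z_\alpha=\inf_{\beta<\alpha}d^z_\beta$. Transfinite induction gives $\sum_{\beta<\alpha}b^z_\beta=d^z_0-d^z_\alpha$, and therefore

$$\sum_{\beta\ge\alpha}b^z_\beta=d^z_\alpha.\tag{11}$$

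By an *$m$-partition* we mean a linearly ordered family $(g_s)$ of nonnegative continuous functions with the following properties. It has a last member, its sum is $h$, and for each partial sum $U_s=\sum_{r\le s}g_r$ the function $U_s+m\|\cdot\|$ is convex and $(m+1)$-Lipschitz.

Let $\sigma$ be a string of $m$ pairs $(q,\delta)$ of rational numbers with $0<\delta<1$. By induction on $m$ we define, for all $z\in E$, an $m$-partition $\Pi(z,\sigma)$ whose last member is $h-d^z_0$. For the empty string put

$$\Pi(z,\varnothing)=(d^z_0,\ h-d^z_0).$$

Suppose the partitions are defined for $\sigma$, and let $\sigma'$ be $\sigma$ preceded by $(q,\delta)$. Fix $z$ and $\alpha<\kappa$. Let $(g_s)=\Pi(z+qe_\alpha,\sigma)$, with partial sums $U_s$. Suppressing the argument $x$, put

$$\varphi(r)=\max\{d^z_{\alpha+1},\ d^z_\alpha-\delta h+\delta r\},\qquad0\le r\le h.$$

The *block* of index $\alpha$ consists of the function $\varphi(0)-d^z_{\alpha+1}$, followed by the functions

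$$\varphi(U_s)-\varphi(U_s-g_s)\tag{12}$$

in the order of the indices $s$. All these functions are nonnegative and continuous in $x$.

At each point $x$, the open intervals $(U_s-g_s,U_s)$ with $s\le t$ are disjoint, lie in $(0,U_t)$, and have total length $U_t$. Since $\varphi$ is Lipschitz in $r$, the terms (12) with $s\le t$ add up to $\varphi(U_t)-\varphi(0)$. In particular the sum of the whole block is $\varphi(h)-d^z_{\alpha+1}=b^z_\alpha$.

To form $\Pi(z,\sigma')$, arrange the blocks in *decreasing* order of $\alpha$ and append $h-d^z_0$. By (11) the total is $h$. Each partial sum other than the last has the form $\varphi(U)$, where $U=0$ or $U=U_s$. The function $\varphi(U)+(m+1)\|\cdot\|$ is the maximum of

$$d^z_{\alpha+1}+(m+1)\|\cdot\|\qquad\text{and}\qquad d^z_\alpha-\delta+\delta\big(U+m\|\cdot\|\big)+(1-\delta)(m+1)\|\cdot\|.$$

Both functions are convex and $(m+2)$-Lipschitz. So $\Pi(z,\sigma')$ is an $(m+1)$-partition.

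For $z=0$ the last member $h-d^0_0$ is the constant 1. Deleting it from $\Pi(0,\sigma)$ leaves a scale, with $C$ equal to the length of $\sigma$. These are the countably many scales we need.

Suppose that $w(x_n)\to w(x)$ in $\ell_1$ for each of them. Call a point $z$ *good* if, for every $\sigma$, the values of $\Pi(z,\sigma)$ at $x_n$ converge in $\ell_1$ to its value at $x$. The point $0$ is good. We claim that

$$z\text{ good and }b^z_\alpha(x)>0\quad\text{imply that}\quad z+qe_\alpha\text{ is good for every rational }q.\tag{13}$$

Choose a rational $\delta\in(0,1)$ with $\delta h(x)<b^z_\alpha(x)$. Given $\sigma$, let $\sigma'$ be $\sigma$ preceded by $(q,\delta)$. The convergence of $\Pi(z,\sigma')$ implies $h(x_n)\to h(x)$ and $b^z_\alpha(x_n)\to b^z_\alpha(x)$. So $\delta h(x_n)<b^z_\alpha(x_n)$ for large $n$. Wherever $\delta h<b^z_\alpha$, the function $\varphi$ is affine with slope $\delta$, and the terms (12) equal $\delta g_s$. Hence $\Pi(z+qe_\alpha,\sigma)$ converges as well. This proves (13).

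Fix $\eta>0$. Let $\beta$ be the least ordinal such that $\operatorname{dist}(x-z,E_\beta)<\eta$ for some good $z$, and take such a $z$. The ordinal $\beta$ is not a limit, since $E_\beta$ would then be the union of the preceding subspaces.

If $\beta=\alpha+1$, then $b^z_\alpha(x)>0$, and there is a rational $q$ with $\operatorname{dist}(x-z-qe_\alpha,E_\alpha)<\eta$. By (13) this contradicts the choice of $\beta$.

Thus $\beta=0$ and $\|x-z\|<\eta$. The convergence of $\Pi(z,\varnothing)$ gives $\|x_n-z\|\to\|x-z\|$. Hence $\limsup\|x_n-x\|\le2\eta$. Since $\eta$ was arbitrary, $x_n\to x$. The theorem is proved.

In general the gauge in Theorem 2 must depend on the point. We recall that a monotone operator defined on a whole Banach space is bounded near each point [20]. Suppose that $F:c_0\to\ell_1$ satisfied (1) with a single gauge, and that $\|Fx\|\le b$ for $\|x\|\le r$. Average $\langle x,Fx\rangle$ over the $2^n$ points $x=(\pm r,\dots,\pm r,0,\dots)$, pairing the points that differ in one coordinate. This gives $br\ge nr\gamma(2r)/2$ for every $n$, which is impossible.

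**3.** It remains to decide when one operator can be both onto and continuous. In a reflexive space the duality mapping of a suitable equivalent norm is a homeomorphism onto the dual [18, 19]. As noted at the beginning, potential operators cannot go beyond that case.

We use the following two equivalent descriptions of *Asplund spaces* [21, Chapters 2 and 5].

- Every separable subspace of $E$ has a separable dual.
- Every nonempty weak\* compact convex set in $E^*$ is the weak\* closed convex hull of its weak\* strongly exposed points. Such a point lies in weak\* open slices of the set of arbitrarily small diameter.

**Theorem 3.** *For a Banach space $E$ the following conditions are equivalent.*

*a) $E$ is an Asplund space.*

*b) For every $\varepsilon\in(0,1)$, the operator $R$ in Theorem 1 can be chosen to be a homeomorphism of $E$ onto $E^*$.*

*c) There is a continuous monotone operator, defined on all of $E$, with range $E^*$.*

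Thus there is a monotone homeomorphism of $c_0$ onto $\ell_1$. The theorem applies equally to Haydon's Asplund space, which has no equivalent strictly convex norm and no equivalent Gâteaux smooth norm [22]. The use of distances to successively sliced sets in the proof follows Lancien [23], who obtained a renorming when the slicing ends after countably many steps. Here its length is unrestricted.

**Proof.** *a) implies b).* Fix an integer $k\ge1$. We define a decreasing transfinite sequence of weak\* compact convex sets containing $0$. Let $K_0$ be the closed ball of radius $k$ in $E^*$.

If $K_\alpha\ne\{0\}$, it has a nonzero weak\* strongly exposed point. So it has a nonempty weak\* open slice of diameter less than $1/k$ that does not contain $0$. Remove this slice to obtain $K_{\alpha+1}$. At limit ordinals take intersections. The process ends with $K_\kappa=\{0\}$ for some $\kappa$.

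Put $\rho_\alpha(u)=\operatorname{dist}(u,K_\alpha)$. Separation in the weak\* topology gives

$$\rho_\alpha(u)=\sup_{x\in E,\ \|x\|\le1}\Big(\langle x,u\rangle-\max_{v\in K_\alpha}\langle x,v\rangle\Big),$$

so $\rho_\alpha\in\Gamma$ for the pair $(E^*,E)$. By weak\* compactness, $\rho_\alpha=\sup_{\beta<\alpha}\rho_\beta$ at limit ordinals. Also $\rho_\kappa=\|\cdot\|$. Therefore $\rho_0$, followed by the differences $\rho_{\alpha+1}-\rho_\alpha$ for $\alpha<\kappa$, is a scale with $C=0$.

Let $G$ be given by Lemma 1 for these scales, $k=1,2,\dots$. As shown in Section 1, $G$ is continuous and onto, and its inverse has properties a) and b) of Theorem 1. It is enough to prove that $Gu_n\to Gu$ implies $u_n\to u$.

If $Gu_n\to Gu$, then $(u_n)$ is bounded by (2), so $\langle Gu_n-Gu,u_n-u\rangle\to0$. By Lemma 1, $\rho_\alpha(u_n)\to\rho_\alpha(u)$ for every $k$ and every $\alpha$. In particular $\|u_n\|\to\|u\|$, which settles the case $u=0$.

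Let $u\ne0$ and $k\ge\|u\|$. Then $u\in K_\alpha\setminus K_{\alpha+1}$ for some $\alpha$. Since $\rho_\alpha(u_n)\to0$, there are $u_n'\in K_\alpha$ with $\|u_n-u_n'\|\to0$. Since $\rho_{\alpha+1}(u_n')\to\rho_{\alpha+1}(u)>0$, the points $u_n'$ eventually lie in the slice $K_\alpha\setminus K_{\alpha+1}$. Hence $\limsup\|u_n-u\|\le1/k$ for every $k\ge\|u\|$, and $u_n\to u$.

Clearly b) implies c).

*c) implies a).* Let $F$ be as in c). It is maximal monotone because it is continuous and defined everywhere. It satisfies (4) because it is onto.

Choose $g:E^*\to E$ with $F(gv)=v$ for all $v$. The map $g$ is monotone and defined on all of $E^*$. By [20] there are $s,c>0$ such that $\|gv\|\le c$ whenever $\|v\|\le3s$.

Let $Y_0$ be a separable subspace of $E$. Given a separable $Y_i$, choose a countable set $N_i$ in the ball of radius $3s$ of $E^*$ such that $\sup_{v\in N_i}\langle y,v\rangle=3s\|y\|$ on $Y_i$. Let $Y_{i+1}$ be the span of $Y_i$ and $g(N_i)$. Put $Y=\overline{\bigcup Y_i}$ and $N=\bigcup N_i$. Then $Y$ is separable and

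$$g(N)\subset Y,\qquad\sup_{v\in N}\langle y,v\rangle=3s\|y\|\quad(y\in Y).\tag{14}$$

We shall prove that $Y^*$ is separable.

Let $D=\{y\in Y:\|y\|\le6c\}$. Take $f\in E^*$ with $\|f\|\le s$, and $\lambda>0$ with $12c\lambda\le s$. Let $R$ be the operator of Theorem 1 for $\varepsilon=1/2$, so that $\|u\|\le2\|y\|$ for $u\in Ry$. By that theorem, $H=(F+\lambda R)^{-1}$ is a continuous monotone map from $E^*$ to $E$.

We apply Lemma 2 to $H$ and $A=\partial\iota_D-f$, where $\iota_D$ is the convex indicator function of $D$, with $(a_0,a_0^*)=(0,-f)$. To check its hypothesis, let $\langle Hq,q-f\rangle\le0$. Write $y=Hq$ and $q=Fy+\lambda u$ with $u\in Ry$. Then

$$\langle y,F0\rangle+\frac\lambda2\|y\|^2\le\langle y,Fy\rangle+\lambda\langle y,u\rangle\le\langle y,f\rangle.$$

So $y$ and $u$ are bounded independently of $q$, and $\langle y,Fy\rangle\le\|y\|\,\|f\|$. Choose $r,b>0$ with $\|Fx\|\le b$ for $\|x\|\le r$. Taking the supremum over these $x$ in $\langle x,Fy\rangle\le\langle y,Fy\rangle-\langle y-x,Fx\rangle$ gives

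$$r\|Fy\|\le\|y\|\,\|f\|+b(\|y\|+r).$$

So $q$ is bounded too, and Lemma 2 applies.

It yields $y\in D$ and $u\in Ry$ such that, with $f'=f-\lambda u$,

$$\langle y-x,\ f'-Fy\rangle\ge0\qquad\text{for all }x\in D.\tag{15}$$

Here $\|f'-f\|\le12c\lambda$ and $\|f'\|\le2s$. For $v\in N$ the point $gv$ lies in $D$. Put $x=gv$ in (15) and add the inequality $\langle y-gv,Fy-v\rangle\ge0$. This gives $\langle y-gv,f'-v\rangle\ge0$, and hence

$$\langle y,v\rangle\le2s\|y\|+5sc.$$

By (14), $\|y\|\le5c$. So $y$ is an interior point of $D$ relative to $Y$, and (15) shows that $Fy$ and $f'$ agree on $Y$.

Letting $\lambda\to0$, we see that $f|_Y$ lies in the norm closure of $\{(Fy)|_Y:y\in Y\}$. This set is separable, since $F$ is continuous. By the Hahn–Banach theorem, the restrictions $f|_Y$ with $\|f\|\le s$ fill a ball of $Y^*$. So $Y^*$ is separable, and so is its quotient $Y_0^*$. The theorem is proved.

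Finally, we obtain nonreflexive counterparts of the homeomorphism theorem and the least squares theorem of [1].

**Corollary.** *Let $E$ be an Asplund space, let $R$ be as in Theorem 3 b), and let $\lambda>0$. Let $A:E\to E^*$ be everywhere defined, continuous, monotone and of type (NI), for instance the gradient of a convex function of class $C^1$. Then $B=A+\lambda R$ is a homeomorphism of $E$ onto $E^*$.*

*If, moreover, $L_1\subset L_2\subset\cdots$ are finite-dimensional subspaces with dense union, then for every $f\in E^*$ the residual $\|Bx-f\|$ attains its minimum on each $L_n$. Any sequence of minimizers converges in norm to the solution of $Bx=f$.*

Indeed, $B$ is continuous, and by Theorem 1 it has a continuous inverse defined on $E^*$. By (2), $\|Bx\|\ge\lambda(1-\varepsilon)\|x\|-\|A0\|$, so the minima are attained. The minimal residuals tend to zero by density and the continuity of $B$. The continuity of $B^{-1}$ then gives the convergence.

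## CITED LITERATURE

1. R. I. Kachurovskii, *Three theorems on nonlinear equations with monotone operators*, Dokl. Akad. Nauk SSSR (1968).
2. R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113**, 129 (1964).
3. J. Orihuela, M. Ruiz Galán, *A coercive James's weak compactness theorem and nonlinear variational problems*, Nonlinear Anal. **75**, 598 (2012).
4. J. Saint Raymond, *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. **10**, 927 (2013).
5. M. M. Day, *Strict convexity and smoothness of normed spaces*, Trans. Amer. Math. Soc. **78**, 516 (1955).
6. J. Bourgain, *$\ell^\infty/c_0$ has no equivalent strictly convex norm*, Proc. Amer. Math. Soc. **78**, 225 (1980).
7. S. Simons, *The range of a monotone operator*, J. Math. Anal. Appl. **199**, 176 (1996).
8. M. Marques Alves, B. F. Svaiter, *On Gossez type (D) maximal monotone operators*, J. Convex Anal. **17**, 1077 (2010).
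9. R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33**, 209 (1970).
10. J.-P. Gossez, *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Anal. Appl. **34**, 371 (1971).
11. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29**, 341 (1962).
12. R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149**, 75 (1970).
13. M. Marques Alves, B. F. Svaiter, *On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces*, J. Convex Anal. **18**, 209 (2011).
14. W. Yang, *Sharp lower bounds on the Haraux function beyond reflexivity*, arXiv:2608.13139 (2026).
15. J.-P. Gossez, *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proc. Amer. Math. Soc. **35**, 88 (1972).
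16. H. Debrunner, P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15**, 445 (1964).
17. L. Yao, *Characterizations of ultramaximally monotone operators*, arXiv:1401.7428 (2014).
18. R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.
19. S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Math. **37**, 173 (1971).
20. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16**, 397 (1969).
21. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, 1993.
22. R. Haydon, *A counterexample to several questions about scattered compact spaces*, Bull. London Math. Soc. **22**, 261 (1990).
23. G. Lancien, *Dentability indices and locally uniformly convex renormings*, Rocky Mountain J. Math. **23**, 635 (1993).
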